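# The Optimal Order of Convergence for Regularized Exp and Sinh Regression Is the Memory Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized exponential regression was introduced by Li, Song and Zhou as a model for the exponential unit in attention. From a starting point within a small distance $r$ of the optimum, their approximate Newton method reaches error $\epsilon$ in $O(\log(r/\epsilon))$ iterations. Each iteration reads the whole input. We determine, to within one pass, how often a streaming algorithm with polynomial memory must read it.

Formally, the task is to minimize $0.5\|f(Ax)-b\|_2^2+0.5\|\mathrm{diag}(w)Ax\|_2^2$ over $x\in\mathbb R^d$, where $f\in\{\exp,\sinh\}$. Fix an integer $k\ge2$. For every memory size from $O(d^k\log(1/\epsilon))$ up to $d^{k+1}/\mathrm{poly}(\log d)$ bits, the optimal number of passes on well-conditioned, warm-started instances is $\log_k\frac{\log(1/\epsilon)}{\log(1/r)}$, up to an additive error between $-1/2$ and $3/2$. In particular, beating the quadratic convergence of Newton's method takes nearly cubic memory. The lower bound is unconditional and covers all randomized algorithms. It holds even when $A$ is sparse and known in advance and the rows arrive in random order.

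## 1 Introduction

Attention layers apply an entrywise exponential to a linear function of their parameters. To study this nonlinearity in isolation, Li, Song and Zhou [LSZ23] consider, for $A\in\mathbb R^{n\times d}$ and $b,w\in\mathbb R^n$, the loss

$$L(x):=0.5\|f(Ax)-b\|_2^2+0.5\|\mathrm{diag}(w)Ax\|_2^2,\qquad f\in\{\exp,\cosh,\sinh\}.$$

They assume that $w$ is large enough to make $L$ strongly convex, and that a point $x_0$ within a small distance $r$ of the minimizer $x^*$ is given. They then reach error $\epsilon$ in $O(\log(r/\epsilon))$ iterations, each of which computes a full gradient and a subsampled Hessian.

How far can this count be reduced? The exact Hessian takes one pass and $d^2$ words, and it gives quadratic convergence. The first $k$ derivatives take one pass and $O(d^k)$ words, and they give convergence of order $k$. But an algorithm that sees the rows has many other options. It can sketch higher derivatives, store important rows, or move its iterate during a pass. Oracle lower bounds do not cover these options, and it is not obvious that the number of passes has to grow with $1/\epsilon$ at all.

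We show that none of these options improves the order of convergence.

### 1.1 Our Results

**Theorem 1.1** (Main result, informal version of Theorem 5.3). *Fix an integer $k\ge2$ and $f\in\{\exp,\sinh\}$. Consider well-conditioned instances that satisfy all hypotheses of [LSZ23], with $\|x_0-x^*\|_2\le r\le1/\mathrm{poly}(d)$. Let $\epsilon\le r^{k^2}$, and let the memory size $S$, in bits, satisfy*

$$C\,d^k\log(1/\epsilon)\le S\le d^{k+1}/(\log d)^C$$

*for a constant $C=C(k)$. Let $P$ be the least number of passes in which a randomized algorithm can find $\widetilde x$ with $\|\widetilde x-x^*\|_2\le\epsilon$. Then*

$$-\frac12<P-\log_k\frac{\log(1/\epsilon)}{\log(1/r)}<\frac32 .$$

The upper bound is attained by the classical method of order $k$ (Algorithm 1). Our contribution is the lower bound, which has the following features.

- **The order is a step function of the memory.** With $d^\kappa$ bits, for a non-integer $\kappa>2$ and $\log(1/\epsilon)=d^{o(1)}$, the optimal order is $\lfloor\kappa\rfloor$. For example, $d^{2.99}$ bits save at most one pass over Newton's method.
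- **Only the labels are unknown.** The hard instances share one matrix $A$, with at most $k+2$ nonzeros per row. For least squares or Poisson regression with known $A$, one pass that accumulates $A^\top b$ would suffice.
- **Random order does not help.** The bound holds for uniformly shuffled rows. With a larger loss in memory, it also allows a fresh shuffle in every pass (Theorem 5.1).

On rows with $O(1)$ nonzeros, an exact Newton step costs $O(\mathrm{nnz}(A)+d^\omega)$ arithmetic operations, which is the per-iteration budget of [LSZ23]. On such inputs the iteration count of [LSZ23] can therefore be lowered to $\log_2\frac{\log(1/\epsilon)}{\log(1/r)}+O(1)$. By Theorem 1.1, no method that makes one pass per iteration and stores $d^{2.99}$ bits can lower it further.

Our theorem bounds passes, and makes no claim about running time under random access. It omits $\cosh$ because in that case $x^*=0$ always (Fact 2.7).

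**Algorithm 1.** The method of order $k$. The constant $C_2$ is fixed in Lemma 5.2.

1. Set $t\gets0$ and $r_0\gets r$. All rounding is to multiples of $\epsilon^k/(nd^k)$.
2. While $r_t>\epsilon$:
   - In one pass, sum the rounded contributions of the rows to $\nabla^iL(x_t)$ for $i=1,\dots,k$. Call the sums $D_i$.
   - Let $\Delta_t$ minimize $\|g_t(\Delta)\|_2$ over $\|\Delta\|_2\le r_t$, where $g_t(\Delta):=\sum_{i=1}^kD_i[\Delta]^{i-1}/(i-1)!$.
   - Set $x_{t+1}\gets\mathrm{round}(x_t+\Delta_t)$, $r_{t+1}\gets C_2r_t^k$ and $t\gets t+1$.
3. Return $x_t$.

### 1.2 Related Work

**Order of convergence and oracle bounds.** Methods of order $k$ are classical [Tra64]. In one dimension, Brent, Winograd and Wolfe [BWW73] found the maximal order of schemes that evaluate derivatives. For second-order oracles, $\Omega(\log\log(1/\epsilon))$ lower bounds are due to Nemirovsky and Yudin [NY83] and to Arjevani, Shamir and Shiff [ASS19]. The latter bound is for deterministic algorithms and has an unspecified leading constant. Its hard function has a minimizer whose coordinates decay doubly exponentially, as ours does. These results restrict the algorithm to querying derivatives of an otherwise hidden function.

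**Memory and communication bounds.** Quadratic space lower bounds for one-pass linear regression appear in [CW09, DKS19]. Sharan, Sidford and Valiant [SSV19] show that $d^2/4$ bits of memory force $\Omega(d\log\log(1/\epsilon))$ samples. Least squares cannot give a multi-pass bound in our memory range, because the normal equations fit in memory. The multi-pass bounds of [AKZ19] concern linear programs, which are not smooth.

Arjevani and Shamir [AS15] prove an $\Omega(d^2)$ bound for one round of distributed optimization. They ask for multi-round bounds that make no structural assumption on the algorithm. Our proof gives such a bound at high accuracy, even for randomly partitioned data and messages large enough to hold Hessians. We know of no earlier result that determines the order of convergence from the memory size alone.

**Pointer chasing and random tensors.** Our induction follows the pattern of pointer chasing [PS84, NW93], with vectors in place of pointers. Passing from random order to a random partition follows [CCM08]. The moment argument in Lemma 3.4 is a version of the multi-instance technique for algorithms with advice [Imp11, CGLQ20]. Lemma 3.3 is an anti-concentration bound of the kind proved in [BCMV14, ADM+18], and we include a short proof.

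**Roadmap.** Section 2 fixes the model and collects tools. Section 3 proves a communication lower bound for composing random polynomial maps of degree $k$. Section 4 encodes such a composition in the minimizer of a regression problem. Section 5 derives the pass complexity.

## 2 Preliminary

Section 2.1 sets notation. Sections 2.2 and 2.3 list algebraic and probabilistic facts. Section 2.4 defines the instances and the model.

### 2.1 Notations

The integer $k\ge2$ is fixed. All constants, including those implicit in $O(\cdot)$ and in "sufficiently large", depend only on $k$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. We write $\mathrm{dist}(u,V)$ for the distance from $u$ to a subspace $V$, and $t_+:=\max\{t,0\}$. Scalar functions act entrywise on vectors.

We split $y\in\mathbb R^{km}$ into parts $y^1,\dots,y^k\in\mathbb R^m$ and define

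$$\phi(y):=y^1\otimes\cdots\otimes y^k\in\mathbb R^{m^k}.$$

Let $h:=\sinh$ if $k$ is odd, and $h:=\cosh$ if $k$ is even.

### 2.2 Basic Algebra

Replacing one tensor factor at a time gives the following.

**Fact 2.1.** *If $\|y\|,\|y'\|\le B$, then $\|\phi(y)\|\le B^k$ and $\|\phi(y)-\phi(y')\|\le kB^{k-1}\|y-y'\|$.*

**Fact 2.2.** *For $s=(s_0,\dots,s_{k+1})\in\{\pm1\}^{k+2}$, let $\chi(s):=s_0^k\,s_1\cdots s_{k+1}$. For $f\in\{\exp,\sinh\}$ and $t\in\mathbb R^{k+2}$,*

$$\sum_s\chi(s)f(\langle s,t\rangle)=2^{k+2}h(t_0)\prod_{l=1}^{k+1}\sinh(t_l).$$

*Proof.* For $\exp$, the sum factors over the coordinates. Since $\chi(-s)=-\chi(s)$, the same sum for $\cosh$ is zero. So $\sinh=\exp-\cosh$ gives the same value as $\exp$. ∎

### 2.3 Gaussian Tools

**Fact 2.3** ([And55, BLM13]). *Let $g$ be a standard Gaussian vector.*

- *Part 1 (Anderson's inequality). If $\mathcal K=-\mathcal K$ is convex, then $\Pr[g+t\in\mathcal K]\le\Pr[g\in\mathcal K]$ for every vector $t$.*
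- *Part 2. If $D$ is $\lambda$-Lipschitz, then $\mathrm{Var}[D(g)]\le\lambda^2$, and $\Pr[D(g)\le\mathbb ED(g)-t]\le e^{-t^2/(2\lambda^2)}$ for $t\ge0$.*
- *Part 3. If $g\in\mathbb R^m$, then $\Pr[\|g\|<\sqrt m/2]\le e^{-m/4}$.*

### 2.4 Instances and Model

**Definition 2.4.** An instance is *normalized* if $I\preceq A^\top A\preceq9I$, $\|b\|\le3$ and $w=3\cdot\mathbf 1_n$. Together with a point $x_0$, it is *$r$-warm* if in addition

$$\|x^*\|\le3\qquad\text{and}\qquad\|x_0-x^*\|\le r\le0.1\,e^{-54}n^{-6}.$$

An $r$-warm instance satisfies every hypothesis of [LSZ23, Theorem 1.1], with $R=3$ and $l=1$.

For a normalized instance with rows $a_i$, we have $L(x)=\sum_i\ell_{b_i}(\langle a_i,x\rangle)$, where $\ell_b(t):=0.5(f(t)-b)^2+4.5t^2$.

**Fact 2.5.** *There is a constant $\Gamma\ge7$ such that every normalized instance with $f\in\{\exp,\sinh\}$ satisfies:*

- *Part 1. $\nabla^2L(x)\succeq7I$ for all $x$. In particular, $\|x-x^*\|\le\|\nabla L(x)\|$.*
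- *Part 2. $\|\nabla^iL(x)\|\le\Gamma$ for $2\le i\le k+1$ and $\|x\|\le5$.*

*Proof.* For Part 1, we have $\ell_b''(t)\ge2f(t)^2-bf(t)+9\ge9-b^2/8\ge7$.

For Part 2, the derivatives $\ell_b^{(i)}(t)$ are bounded for $|t|\le15$ and $|b|\le3$. For unit vectors $v_1,\dots,v_i$ with $i\ge2$, summing over the rows $a$ gives $\sum_a\prod_l|\langle a,v_l\rangle|\le\prod_l\|Av_l\|\le3^i$. ∎

**Definition 2.6.** A *$p$-pass, $S$-bit algorithm* reads the triples $(i,a_i,b_i)$ as a stream, $p$ times, and keeps an $S$-bit state between consecutive triples. The order is the same in every pass unless stated otherwise. Each new state is an arbitrary function of the old state, the current triple and the time step. The output is an arbitrary function of the final state. The values $n,d,r,\epsilon,x_0$ and a random string are available for free.

**Fact 2.7.** *Let $f=\cosh$, let $A$ have full column rank, and let $w_i^2>0.5b_i^2+1$ for all $i$, as in [LSZ23]. Then $x^*=0$.*

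*Proof.* The loss of row $i$ has second derivative $2\cosh^2t-b_i\cosh t-1+w_i^2\ge w_i^2-1-b_i^2/8>0$. So $L$ is strictly convex. It is also even. ∎

## 3 Gaussian Tensor Chains

In this section we show that composing $T$ random maps of degree $k$ takes $T$ rounds of communication. Section 3.1 defines the game. Section 3.2 shows that a noisy tensor product avoids any fixed thin subspace. Section 3.3 analyzes one map, and Section 3.4 carries out the induction.

### 3.1 Definitions

Let $T\ge2$ and $\delta\in(0,1]$, and assume that $\delta m$ is sufficiently large. Put

$$N:=\lfloor\delta m^k/2\rfloor,\qquad\beta:=e^{-\delta m/(200k)}.$$

A subspace of $\mathbb R^{m^k}$ is *thin* if its codimension is at least $\delta m^k/2$.

A random matrix $G\in\mathbb R^{km\times m^k}$ is *$\delta$-Gaussian* if it has the following form. Each row $o$ has a fixed set $M_o$ of at least $\delta m^k$ positions. The entries in these positions are independent standard Gaussians, and all other entries are fixed numbers.

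Let $G_1,\dots,G_T$ be independent $\delta$-Gaussian matrices.

**Definition 3.1** (Chain). Vectors $u_0,\dots,u_T\in\mathbb R^{m^k}$ form a *chain with failure probability $\zeta$* if:

- $u_0$ is fixed and all its entries are at least $1$;
- $u_j$ is a measurable function of $G_1,\dots,G_j$;
- with probability at least $1-\zeta$, we have $\|u_j-\phi(G_ju_{j-1})\|\le4^{-k^j}$ for all $j\in[T]$.

**Definition 3.2** (Protocol). Player $j$ knows $G_j$. In each round, players $T,T-1,\dots,1$ take turns writing $S$ bits on a blackboard. Each message is a deterministic measurable function of the player's matrix and the current blackboard. We write $\Pi_t$ for the blackboard after $t$ rounds.

### 3.2 Distance to a Thin Subspace

**Lemma 3.3.** *Suppose that*

- *$V$ is a fixed thin subspace;*
- *$y\in\mathbb R^{km}$ has independent Gaussian coordinates, with arbitrary means and with variances at least $\tau^2>0$.*

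*Then $\Pr[\mathrm{dist}(\phi(y),V)\le\tau^k]\le\beta$.*

*Proof.* By homogeneity we may take $\tau=1$. Write $y=t+g$, where $g$ is standard Gaussian and independent of $t$, and condition on $t$.

When all parts except $y^l$ are fixed, the event $\mathrm{dist}(\phi(y),V)\le1$ is a symmetric convex set in $y^l$. Applying Anderson's inequality once for each $l$ reduces the lemma to the case $y=g$.

Define

$$\widehat g^{\,l}:=\frac{g^l}{\max\{\|g^l\|,\sqrt m/2\}},\qquad D(g):=\mathrm{dist}(\widehat g^{\,1}\otimes\cdots\otimes\widehat g^{\,k},V).$$

The vector $\widehat g^{\,l}$ is the projection of $2g^l/\sqrt m$ onto the unit ball. Hence $D$ is $2\sqrt{k/m}$-Lipschitz.

By rotation invariance and Part 3 of Fact 2.3, the second moment matrix of $\widehat g^{\,l}$ is $(\alpha/m)I$ with $\alpha\ge1-e^{-m/4}$. The $k$ parts are independent and $V$ is thin, so $\mathbb E[D^2]\ge\alpha^k\delta/2\ge0.4\delta$. We also have $\mathrm{Var}[D]\le4k/m\le0.15\delta$. Therefore $\mathbb E[D]\ge\sqrt\delta/2$, and Part 2 of Fact 2.3 gives

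$$\Pr[D\le\sqrt\delta/4]\le e^{-\delta m/(128k)}.$$

Outside an event of probability at most $e^{-\delta m/(128k)}+ke^{-m/4}\le\beta$, we have $D>\sqrt\delta/4$ and $\|g^l\|\ge\sqrt m/2$ for every $l$. In that case

$$\mathrm{dist}(\phi(g),V)=D(g)\prod_l\|g^l\|\ge(\sqrt m/2)^k\sqrt\delta/4>1.\qquad∎$$

### 3.3 One Step Lemma

Suppose that a random input $u$ avoids every thin subspace. The next lemma says that a fixed rule for predicting $\phi(Gu)$ works for only an $e^{-\Omega(\delta^2m^{k+1})}$ fraction of the matrices $G$. This is the source of the exponent $k+1$.

**Lemma 3.4.** *Suppose that*

- *$G$ is $\delta$-Gaussian, $\tau>0$, and $\mu$ is a probability measure;*
- *each outcome $\omega$ of $\mu$ measurably determines a vector $u(\omega)$ and a thin subspace $V(\omega)$;*
- *$\mu\{\omega:\mathrm{dist}(u(\omega),U)\le\tau\}\le q$ for every fixed thin subspace $U$.*

*Let $F(G):=\mu\{\omega:\mathrm{dist}(\phi(Gu(\omega)),V(\omega))\le\tau^k\}$. Then*

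$$\mathbb E\big[(F(G)-kmq)_+^N\big]\le\beta^N.$$

*Proof.* Draw $\omega_1,\dots,\omega_N$ from $\mu$, independently of each other and of $G$. Put $v_i:=u(\omega_i)$. For $i\in[N]$ and $o\in[km]$, let

$$U_{i,o}:=\mathrm{span}\{v_1,\dots,v_{i-1}\}+\mathrm{span}\{e_I:I\notin M_o\}.$$

This subspace has codimension at least $\delta m^k-N$, so it is thin. Let $E_i$ be the event that both of the following hold:

1. $\mathrm{dist}(\phi(Gv_i),V(\omega_i))\le\tau^k$;
2. $\mathrm{dist}(v_i,U_{i,o})>\tau$ for all $o$.

We bound $\Pr[E_1\cap\dots\cap E_N]$ from both sides.

*Lower bound.* Given $G$ and $\omega_1,\dots,\omega_{i-1}$, a union bound over $o$ shows that $E_i$ has probability at least $(F(G)-kmq)_+$. So the intersection has probability at least $\mathbb E[(F(G)-kmq)_+^N]$.

*Upper bound.* Fix $\omega_1,\dots,\omega_N$ such that condition 2 holds for every $i$. That condition does not involve $G$. Given $Gv_1,\dots,Gv_{i-1}$, the coordinates of $Gv_i$ are independent Gaussians, because the rows of $G$ are independent. Coordinate $o$ has conditional variance $\mathrm{dist}(v_i,U_{i,o})^2>\tau^2$. By Lemma 3.3, condition 1 has conditional probability at most $\beta$. So the intersection has probability at most $\beta^N$. ∎

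### 3.4 Induction

**Lemma 3.5.** *Suppose that*

- *$u_0,\dots,u_T$ is a chain with failure probability $\zeta$;*
- *$S\le\delta^2m^{k+1}/(1600kT^2)$;*
- *$V$ is a thin subspace determined by $\Pi_{T-1}$.*

*Then $\Pr[\mathrm{dist}(u_T,V)\le4^{-k^T}]\le(km)^T(\sqrt\beta+\zeta)$.*

*Proof.* Let $\tau_0:=1/2$ and $\tau_j:=\tau_{j-1}^k/2$. Then $\tau_j=2^{-(1+k+\dots+k^j)}\ge4^{-k^j}$. For $j\in[T]$, define

$$q_j(\pi):=\sup_{U\text{ thin}}\Pr[\mathrm{dist}(u_j,U)\le\tau_j\mid\Pi_{j-1}=\pi],\qquad\psi_j:=\mathbb E[q_j(\Pi_{j-1})].$$

The probability in the lemma is at most $\psi_T$. It therefore suffices to prove

$$\psi_1\le\beta+\zeta,\qquad\psi_{j+1}\le km\,\psi_j+\sqrt\beta+\zeta\quad(1\le j<T).\tag{1}$$

**Base case.** The blackboard $\Pi_0$ is empty. Unless the chain fails, $\mathrm{dist}(u_1,U)\le\tau_1$ implies $\mathrm{dist}(\phi(G_1u_0),U)\le2\tau_1\le1$. The coordinates of $G_1u_0$ are independent Gaussians with variance at least $1$, so Lemma 3.3 applies.

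**Inductive step.** Fix any rule that assigns a thin subspace $U(\Pi_j)$ to each value of $\Pi_j$. Let $\Sigma$ be the blackboard just after player $j+1$ has written in round $j$. Consider a value $\sigma$ of positive probability, and let $\pi(\sigma)$ denote its first $j-1$ rounds.

The event $\Sigma=\sigma$ is an intersection of $T$ conditions, one on each player's matrix. This has two consequences for $\omega:=(G_1,\dots,G_j)$.

- Given $\Sigma=\sigma$, the tuple $\omega$ is independent of $G_{j+1}$.
- Its conditional law $\mu_\sigma$ equals its law given $\Pi_{j-1}=\pi(\sigma)$, because players $1,\dots,j$ have not yet written in round $j$.

The rest of round $j$ is determined by $\sigma$ and $\omega$, so we can write $U(\Pi_j)=V_\sigma(\omega)$. Apply Lemma 3.4 with $\mu_\sigma$, $u_j$, $V_\sigma$, $\tau_j$ and $q=q_j(\pi(\sigma))$, and call the resulting function $F_\sigma$. Set

$$X_\sigma:=\big(F_\sigma(G_{j+1})-km\,q_j(\pi(\sigma))\big)_+ .$$

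The lemma gives $\mathbb E[X_\sigma^N]\le\beta^N$ under the unconditioned law of $G_{j+1}$. Hence

$$\mathbb E[X_\Sigma]\le\Big(\sum_\sigma\mathbb E[X_\sigma^N]\Big)^{1/N}\le2^{T^2S/N}\beta\le\sqrt\beta .$$

Here the first step uses Jensen's inequality and $X_\Sigma^N\le\sum_\sigma X_\sigma^N$. The second step counts the values of $\sigma$. The last step uses $N\ge\delta m^k/4$ and the bound on $S$.

Unless the chain fails, $\mathrm{dist}(u_{j+1},U(\Pi_j))\le\tau_{j+1}$ implies

$$\mathrm{dist}(\phi(G_{j+1}u_j),U(\Pi_j))\le2\tau_{j+1}=\tau_j^k.$$

By the conditional independence above, this last event has probability

$$\mathbb E[F_\Sigma(G_{j+1})]\le km\,\psi_j+\mathbb E[X_\Sigma]\le km\,\psi_j+\sqrt\beta.$$

Since $\Pi_j$ takes finitely many values, taking the supremum over rules proves (1). ∎

## 4 Hard Instances of Exp and Sinh Regression

Section 4.1 defines the instance, and Section 4.2 computes its loss. Section 4.3 shows that adding one layer of labels applies one map of degree $k$, up to a small error. Section 4.4 verifies the warm start and extracts a chain.

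### 4.1 Definition

Given $d$, $T\ge2$ and $r\in(0,1)$, let $m:=\lfloor(d-1)/(k(T+1))\rfloor$. In this section we assume that $T\le m$ and that $m$ is sufficiently large.

Let $\eta$ and $\rho$ be the largest powers of two with $\eta\le m^{-2(k+1)^3}$ and $\rho\le r$. Set

$$\gamma_1:=\rho\eta,\qquad\gamma_j:=\eta\ \ (j\ge2),\qquad\xi:=\eta^{k^T},\qquad K:=m^{k+1}.$$

Let $G_1,\dots,G_T\in\mathbb R^{km\times m^k}$. Obtain $\widetilde G_j$ from $G_j$ by clipping each entry to $[-m,m]$ and rounding it to the nearest multiple of $\xi$. Let $\mathcal E$ be the event that no entry is clipped.

Bounding operator norms by Frobenius norms gives $\|\widetilde G_j\|\le K$ always. On $\mathcal E$, it also gives $\|G_j\|\le K$ and $\|\widetilde G_j-G_j\|\le K\xi$.

**Definition 4.1** (Hard instance). The variable $x\in\mathbb R^d$ consists of a scalar $z$, blocks $y_0,\dots,y_T\in\mathbb R^{km}$, and unused coordinates. We call $z$ and the coordinates of $y_0$ the *seed coordinates*. All weights equal $3$, and there are two kinds of rows.

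- *Anchors.* Each $i\in[d]$ has the two rows $\pm e_i$. Their labels are $\pm\eta$ if $i$ is a seed coordinate, and $0$ otherwise.
- *Layer $j\in[T]$.* For each $o\in[km]$, $I=(i_1,\dots,i_k)\in[m]^k$ and $s\in\{\pm1\}^{k+2}$, there is a row $a$ with label $\gamma_j\chi(s)\widetilde G_j[o,I]$, defined by

$$\langle a,x\rangle=\eta\Big(s_0z+\sum_{l=1}^ks_l\,y_{j-1}^l[i_l]+s_{k+1}\,y_j[o]\Big).$$

The matrix $A$ does not depend on $G_1,\dots,G_T$. Since $d\le k(m+1)^2$, the number of rows is

$$n=2d+2^{k+2}kTm^{k+1}\le m^{k+3}.$$

The anchors contribute $2I$ to $A^\top A$. The layers contribute a positive semidefinite matrix of norm at most $n(k+2)\eta^2\le1$. Also $\|b\|\le\sqrt n\,m\eta\le1$. So the instance is normalized, and it stays normalized if any labels are replaced by zero.

### 4.2 The Loss Function and Its Truncations

Let $E(x):=\sum_a\ell_0(\langle a,x\rangle)$, where the sum runs over all rows. Negating a column of $A$ only permutes its rows, so $E$ is even in each coordinate. Define

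$$\Phi_j(x):=2^{k+2}\gamma_j\,h(\eta z)\,\big\langle\sinh(\eta y_j),\ \widetilde G_j\,\phi(\sinh(\eta y_{j-1}))\big\rangle,$$

$$L_j(x):=E(x)-2\eta\sum_{i\text{ seed}}\sinh(x_i)-\sum_{i=1}^j\Phi_i(x)\qquad(0\le j\le T).$$

Expand the squares and apply Fact 2.2. This shows that, up to an additive constant, $L_j$ is the loss of the instance in which the labels of layers $j+1,\dots,T$ are set to zero. So Fact 2.5 applies to every $L_j$. It also applies to $E$, which is the loss with all labels zero.

Let $x^{(j)}$ be the minimizer of $L_j$, and let $Y_j$ be its block $y_j$. Both are functions of $G_1,\dots,G_j$. Moreover $x^{(T)}=x^*$.

**Lemma 4.2.** *For $0\le j\le T$:*

- *Part 1. $\|x^{(j)}\|\le1$.*
- *Part 2. The blocks $y_{j+1},\dots,y_T$ of $x^{(j)}$ are zero.*
- *Part 3. Every seed coordinate of $x^{(j)}$ lies in $[\eta/\Gamma,\eta]$.*

*Proof.* **Proof of Part 1.** The gradients of $E$ and of every $\Phi_i$ vanish at $0$. By Fact 2.5, $\|x^{(j)}\|\le\|\nabla L_j(0)\|=2\eta\sqrt{km+1}\le1$.

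**Proof of Part 2.** The function $L_j$ is even in each of these coordinates, and its minimizer is unique.

**Proof of Part 3.** Let $i$ be a seed coordinate and let $x=x^{(j)}$. Stationarity gives

$$\partial_iE(x)=2\eta\cosh(x_i)+\sum_a b_a\,f'(\langle a,x\rangle)\,a[i],$$

where $a$ ranges over the rows of layers $1,\dots,j$ and $b_a$ is the label of $a$. The sum has absolute value at most $2nm\eta^2\le\eta$. Hence $\partial_iE(x)\in[\eta,5\eta]$.

By evenness, $\partial_iE$ vanishes when $x_i=0$. So Fact 2.5 and the mean value theorem give $\partial_iE(x)=cx_i$ for some $c\in[7,\Gamma]$. ∎

### 4.3 Adding One Layer

Later layers perturb the earlier blocks of $x^*$. We handle this by comparing consecutive truncations, so that the error made at step $j$ depends only on $G_1,\dots,G_j$.

**Lemma 4.3.** *For each $j\in[T]$ there is a number $\lambda_j\in[\gamma_j\eta^{k+4},\gamma_j]$, determined by $G_1,\dots,G_{j-1}$, such that:*

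- *Part 1. $\|x^{(j)}-x^{(j-1)}\|\le\frac{\gamma_j}{4\eta}\|Y_{j-1}\|$.*
- *Part 2. On $\mathcal E$,*

$$\|Y_j-\lambda_jG_j\phi(Y_{j-1})\|\le O(K)\cdot\lambda_j\|Y_{j-1}\|^k\big(\|Y_{j-1}\|+\xi\big).$$

*Proof.* Write $x:=x^{(j-1)}$, $Y:=Y_{j-1}$ and $\Delta:=x^{(j)}-x$. Let $z$ be the scalar coordinate of $x$. By Lemma 4.2, block $j$ of $\Delta$ is $Y_j$.

**The Hessian.** Let $o$ be a coordinate of block $j$. The function $L_{j-1}$ is even in this coordinate, and $x$ vanishes there. So row $o$ of $\nabla^2L_{j-1}(x)$ is zero off the diagonal.

Every row of $A$ that involves $o$ has label zero in $L_{j-1}$. The diagonal entry is therefore

$$H_j:=2\ell_0''(0)+\eta^2\sum_{I,s}\ell_0''\Big(\eta s_0z+\eta\sum_ls_lY^l[i_l]\Big)+\mathbf 1_{j<T}\cdot km^k\eta^2\sum_s\ell_0''(\eta s_0z).$$

The three terms come from the anchors, from layer $j$ and from layer $j+1$. The value $H_j$ does not depend on $o$, and it lies in $[7,\Gamma]$ by Fact 2.5. Thus block $j$ of $\nabla^2L_{j-1}(x)\Delta$ equals $H_jY_j$.

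Define

$$\lambda_j:=2^{k+2}\gamma_j\eta^{k+1}h(\eta z)/H_j.$$

By Lemma 4.2, $\eta^2/\Gamma\le h(\eta z)\le2$. This gives the stated range for $\lambda_j$.

**Proof of Part 1.** Let $Y':=\sinh(\eta Y)/\eta$. Then $\|Y'-Y\|\le\|Y\|^2$ and $\|Y'\|\le2\|Y\|$.

We have $\nabla L_j(x)=-\nabla\Phi_j(x)$. Since $y_j=0$ at $x$, the vector $\nabla\Phi_j(x)$ is supported on block $j$, where it equals

$$v:=H_j\lambda_j\widetilde G_j\phi(Y').$$

Therefore

$$\|\Delta\|\le\|v\|\le2^k\Gamma K\lambda_j\|Y\|^k\le\frac{\gamma_j}{4\eta}\|Y\|.\tag{2}$$

The first step is Fact 2.5 and the second is Fact 2.1. The last step uses $\lambda_j\le\gamma_j$, $\|Y\|\le1$ and the choice of $\eta$.

**Proof of Part 2.** Each term of $\Phi_j$ has $k+1\ge3$ factors that vanish when $y_{j-1}=y_j=0$. So $\nabla^2\Phi_j=0$ at the point obtained from $x$ by zeroing block $j-1$. Since $\Phi_j=L_{j-1}-L_j$, Fact 2.5 gives $\|\nabla^2\Phi_j(x)\|\le2\Gamma\|Y\|$.

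Taylor's theorem gives

$$0=\nabla L_j(x+\Delta)=-\nabla\Phi_j(x)+\nabla^2L_{j-1}(x)\Delta-\nabla^2\Phi_j(x)\Delta+O(\|\Delta\|^2).$$

Take block $j$ of this equation, and use $\|\Delta\|\le\|v\|\le\|Y\|$ from (2). We obtain $\|H_jY_j-v\|=O(\|Y\|\,\|v\|)$. Finally,

$$\|Y_j-\lambda_jG_j\phi(Y)\|\le\|Y_j-v/H_j\|+\lambda_j\|\widetilde G_j\|\,\|\phi(Y')-\phi(Y)\|+\lambda_j\|\widetilde G_j-G_j\|\,\|\phi(Y)\|.$$

By (2) and Fact 2.1, the first two terms are $O(K\lambda_j\|Y\|^{k+1})$. On $\mathcal E$, the third term is at most $K\xi\lambda_j\|Y\|^k$. ∎

### 4.4 The Minimizers Form a Chain

Fix a dyadic rational vector $x_0$ within distance $r/2$ of $x^{(0)}$. It does not depend on $G_1,\dots,G_T$. Define

$$\theta_0:=\eta/\Gamma,\qquad\theta_j:=\lambda_j\theta_{j-1}^k,\qquad\overline Y_j:=Y_j/\theta_j,\qquad u_j:=\phi(\overline Y_j).$$

Each $u_j$ is a function of $G_1,\dots,G_j$. By Lemma 4.2, all entries of $u_0$ are at least $1$.

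**Lemma 4.4.** *The following hold.*

- *Part 1. $\|x_0-x^*\|\le r$ for all $G_1,\dots,G_T$.*
- *Part 2. On $\mathcal E$, $\|u_j-\phi(G_ju_{j-1})\|\le4^{-k^j}$ for all $j\in[T]$.*
- *Part 3. Suppose that $\mathcal E$ holds and $\|\widetilde x-x^*\|\le(\rho\eta^{4k+11})^{k^{T-1}}$. Let $\widetilde y$ be block $T$ of $\widetilde x$. Then $\mathrm{dist}(u_T,\mathrm{span}\{\phi(\widetilde y)\})\le4^{-k^T}$.*

*Proof.* **Proof of Part 1.** By Lemma 4.3, $\|x^{(1)}-x^{(0)}\|\le\rho/4$. For $j\ge2$, the vector $Y_{j-1}$ is a block of $x^{(j-1)}-x^{(j-2)}$. So each increment has norm at most a quarter of that of the previous one. Summing gives $\|x^*-x^{(0)}\|\le r/3$.

**Proof of Part 2.** Let $B_j:=(2K)^{2k^j-1}$, so that $2KB_{j-1}^k\le B_j$. For any constant $C\ge1$, all sufficiently large $m$ and all $j\ge1$,

$$CB_j^{k+1}\eta^{k^{j-1}}\le\big(C(2K)^{2k(k+1)}\eta\big)^{k^{j-1}}\le4^{-k^j}.\tag{3}$$

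The second step holds because $K^{2k(k+1)}=m^{2k(k+1)^2}$ and $\eta\le m^{-2(k+1)^3}$.

We show by induction that $\|\overline Y_j\|\le B_j$. For $j=0$, we have $\|\overline Y_0\|\le\Gamma\sqrt{km}\le B_0$.

For $j\ge1$, divide Part 2 of Lemma 4.3 by $\theta_j$. Both $\theta_{j-1}$ and $\xi$ are at most $\eta^{k^{j-1}}$, so

$$\|\overline Y_j-G_ju_{j-1}\|\le O(K)\,B_{j-1}^k(\theta_{j-1}B_{j-1}+\xi)\le O(B_j^2)\,\eta^{k^{j-1}}.$$

By (3), this is at most $1$. We also have $\|G_ju_{j-1}\|\le KB_{j-1}^k\le B_j/2$. Hence $\|\overline Y_j\|\le B_j$. Fact 2.1 and (3) now give

$$\|u_j-\phi(G_ju_{j-1})\|\le O(B_j^{k+1})\,\eta^{k^{j-1}}\le4^{-k^j}.$$

**Proof of Part 3.** From $\theta_0\ge\eta^2$ and $\lambda_1\ge\rho\eta^{k+5}$ we get $\theta_1\ge\rho\eta^{3k+5}$. For $j\ge2$ we have $\lambda_j\ge\eta^{k+5}$. Since $k\ge2$, this implies

$$\eta^{k+5}\theta_j\ge(\eta^{k+5}\theta_{j-1})^k.$$

Hence $\theta_T\ge(\rho\eta^{4k+10})^{k^{T-1}}$, and so $\|\widetilde y/\theta_T-\overline Y_T\|\le\eta^{k^{T-1}}$. By Fact 2.1 and (3),

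$$\|\theta_T^{-k}\phi(\widetilde y)-u_T\|\le k(2B_T)^{k-1}\eta^{k^{T-1}}\le4^{-k^T}.\qquad∎$$

## 5 Pass Complexity

Section 5.1 combines Sections 3 and 4 into the lower bound. Section 5.2 analyzes Algorithm 1. Section 5.3 proves the main result.

### 5.1 Lower Bound

We treat two stream models. Put $\nu:=1$ if the rows are shuffled uniformly once. Put $\nu:=p$ if they are shuffled independently before each of the $p$ passes.

**Theorem 5.1.** *There is a constant $C_1=C_1(k)$ with the following property. Suppose that*

- *$f\in\{\exp,\sinh\}$, $p\ge1$, and $Q:=(2p)^{C_1\nu}\le d$;*
- *$0<r\le d^{-C_1}$ and $S\le d^{k+1}/Q$.*

*Then there are a matrix $A$ with at most $k+2$ nonzeros per row, a point $x_0$, and a distribution on $b$ such that the instance is always $r$-warm and every $p$-pass, $S$-bit algorithm satisfies*

$$\Pr\Big[\|\widetilde x-x^*\|\le(r/d^{C_1})^{k^p}\Big]\le e^{-\sqrt d}.$$

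*The entries of $A$ and $b$ have $O(\log(1/r)+k^p\log d)$ bits.*

*Proof.* Use the instance of Section 4 with $T:=p+1$, and let all entries of $G_1,\dots,G_T$ be independent standard Gaussians. Put $\delta:=\frac12T^{-\nu2^{k+2}}$. For large enough $C_1$, the hypotheses imply that $d$ is sufficiently large and that

$$m\ge\frac d{4kp},\qquad T\le d^{0.01},\qquad\delta m\ge d^{0.9},\qquad S\le\frac{\delta^2m^{k+1}}{1600kT^2}.$$

Since $n\le d^{k+3}$ and $\eta\ge d^{-O(1)}$, they also imply $r\le0.1e^{-54}n^{-6}$ and $r/d^{C_1}\le\rho\eta^{4k+11}$.

By Lemmas 4.2 and 4.4, the instance is always $r$-warm. All its entries are multiples of $\rho\eta\xi$, which gives the bit length. The Gaussian tail bound gives

$$\Pr[\mathcal E^c]\le2Tkm^{k+1}e^{-m^2/2}\le e^{-m}.$$

**Assigning rows to players.** Generate each of the $\nu$ shuffles by giving every row an independent uniform time in $[0,1)$ and sorting. Player $j$ is responsible for the interval $[\frac{T-j}T,\frac{T-j+1}T)$.

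Call an entry of $G_j$ *private* if all $2^{k+2}$ of its rows fall in player $j$'s interval in every shuffle. Entries are private independently, each with probability $2\delta$. By a Chernoff bound, every row of every $G_j$ has at least $\delta m^k$ private entries, except with probability at most $Tkm\,e^{-\delta m^k/4}$.

Fix times for which this holds. Also fix all non-private entries and the algorithm's random string. The matrices $G_j$ are now independent and $\delta$-Gaussian. By Lemma 4.4, the vectors $u_j$ form a chain whose failure probability $\zeta$ is the conditional probability of $\mathcal E^c$.

**Simulation.** Every label in player $j$'s interval is either fixed or determined by $G_j$. So each player can run the algorithm through their own interval and then write its state on the blackboard. This turns $p$ passes into $T-1$ rounds, and $\widetilde x$ is determined by $\Pi_{T-1}$.

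Let $\widetilde y$ be block $T$ of $\widetilde x$. The subspace $\mathrm{span}\{\phi(\widetilde y)\}$ is thin. By Part 3 of Lemma 4.4 and Lemma 3.5, the algorithm achieves the stated error with conditional probability at most $(km)^T(\sqrt\beta+\zeta)$.

Averaging over everything we fixed, the success probability is at most

$$Tkm\,e^{-\delta m^k/4}+(km)^T\big(e^{-\delta m/(400k)}+e^{-m}\big)\le e^{-\sqrt d}.\qquad∎$$

With $\nu=1$, the proof also covers a distributed setting. The rows are dealt independently and uniformly to $p+1$ machines. Each machine broadcasts $S$ bits in each of $p$ rounds, and the output is computed from the broadcasts.

### 5.2 Upper Bound

**Lemma 5.2.** *Let $C_2:=2(\Gamma+k)+1$. Suppose that the instance is $r$-warm and $\epsilon\le r\le1/(2C_2)$. Then, for every order of the rows, Algorithm 1 uses $O(d^k\log(1/\epsilon))$ bits, and its iterates satisfy*

$$\|x_t-x^*\|\le r_t\le(C_2r)^{k^t}.$$

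*Proof.* Since $C_2r_{t+1}\le(C_2r_t)^k$, the bound on $r_t$ holds. In particular $r_t\le1$.

Assume that $\|x_t-x^*\|\le r_t$ and $r_t>\epsilon$. Rounding gives $\|D_i-\nabla^iL(x_t)\|\le\epsilon^k\le r_t^k$. For $\|\Delta\|\le r_t$ we have $\|x_t+\Delta\|\le5$, so Taylor's theorem and Fact 2.5 give

$$\|g_t(\Delta)-\nabla L(x_t+\Delta)\|\le(\Gamma+k)r_t^k.$$

The choice $\Delta=x^*-x_t$ is feasible, so $\|g_t(\Delta_t)\|\le(\Gamma+k)r_t^k$. Hence

$$\|x_t+\Delta_t-x^*\|\le\|\nabla L(x_t+\Delta_t)\|\le2(\Gamma+k)r_t^k.$$

The final rounding adds at most $r_t^k$, so $\|x_{t+1}-x^*\|\le r_{t+1}$.

The algorithm stores $O(d^k)$ multiples of $\epsilon^k/(nd^k)$, each of magnitude $O(n)$. Since $d\le n\le1/r\le1/\epsilon$, each takes $O(\log(1/\epsilon))$ bits. ∎

### 5.3 Main Result

**Theorem 5.3** (Formal version of Theorem 1.1). *For every integer $k\ge2$ there is a constant $C$ with the following property. Suppose that*

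- *$f\in\{\exp,\sinh\}$, $d\ge C$, $0<r\le d^{-C}$ and $0<\epsilon\le r^{k^2}$;*
- *$C\,d^k\log(1/\epsilon)\le S\le d^{k+1}/(\log d)^C$.*

*Let $P$ be the least number of passes with which an $S$-bit algorithm achieves $\|\widetilde x-x^*\|\le\epsilon$, with probability at least $2/3$, on every $r$-warm instance in dimension $d$. Let*

$$\Lambda:=\log_k\frac{\log(1/\epsilon)}{\log(1/r)}.$$

*Then, both for worst-case row order and for uniformly random row order,*

$$\Lambda-\tfrac12<P<\Lambda+\tfrac32.$$

*Proof.* Take $C$ large compared with $C_1$ and $C_2$. Then $r/d^{C_1}\ge r^{4/3}$ and $C_2r\le r^{3/4}$. We also use $\epsilon=r^{k^\Lambda}$ and $4/3\le\sqrt k$.

**Proof of the lower bound.** Let $p:=\lfloor\Lambda-1/2\rfloor$, which is at least $1$ because $\Lambda\ge2$. The conditions on $S$ force $\log(1/\epsilon)\le d$, so $p\le\log_2d$. Hence

$$(2p)^{C_1}\le\min\{d,(\log d)^C\},$$

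and Theorem 5.1 applies with $\nu=1$. Since

$$(r/d^{C_1})^{k^p}\ge r^{k^{p+1/2}}\ge\epsilon,$$

no algorithm succeeds in $p$ passes under random order. An algorithm for worst-case order would also succeed under random order. So in both models $P\ge p+1>\Lambda-1/2$.

**Proof of the upper bound.** Let $p:=\lceil\Lambda+1/2\rceil$, so that $p<\Lambda+3/2$. Then

$$(C_2r)^{k^p}\le r^{k^{p-1/2}}\le\epsilon.$$

By Lemma 5.2, Algorithm 1 reaches error $\epsilon$ within $p$ passes and uses at most $S$ bits. ∎
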